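# Overflow Cascades in Mixture-of-Experts for Mobile Edge Computing: An Erlang C Law for Converged Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edge servers act as the experts of a mixture-of-experts (MoE) model, a task whose specialists are all busy must go to another expert. Li and Duan gave a number of experts meant to make such misses rare once the gate has converged. We determine how far that number can be lowered. We show that a gate that classifies every task correctly can still suffer an overflow cascade, in which misrouted tasks capture whole sets of specialists. With many clusters, its miss probability then equals the Erlang C formula, although no task ever waits. An arbitrarily small Gaussian perturbation of an ideal linear gate has this effect when the feature signals share a common component. Conversely, for equal sets in the square-root staffing regime, no converged gate is worse by more than an absolute factor. For $N$ clusters, maximum delay $d_u$ and miss probability $\delta$, the sharp asymptotic requirement is $d_u+(\sqrt\nu\,\Phi^{-1}(1-\delta)+o(1))\sqrt{Nd_u}$ experts. Here $\nu=1$ for equal specialist sets and $\nu=2$ for random ones. With $o(\sqrt{Nd_u})$ spare experts, almost every task can be misrouted, and no training rule then improves asymptotically on one shared model.

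## I. Introduction

In mobile edge computing (MEC), learning tasks of many types arrive online, and a server that trains on all of them forgets earlier ones. Li and Duan [1] address this by treating each server as an expert. A linear gate scores the experts, and each task goes to the idle expert with the highest score. For $N$ clusters and delays of at most $d_u$, their Proposition 1 and Theorem 1 require

$$M=\Omega\big(NM_{th}\ln\tfrac1\delta\big),\qquad M_{th}=\frac{d_u}{N}+\Phi^{-1}(1-\delta)\sqrt{\frac{d_u}{N}\Big(1-\frac1N\Big)}.\tag{1}$$

The argument for (1) bounds by $\delta$ the probability that one cluster sends more than $M_{th}$ tasks in $d_u$ slots. It does not count tasks of *other* clusters that occupy this cluster's experts. Such tasks cause further misses, which occupy further experts. The size of this feedback depends on how the gate ranks the non-specialists, and neither [1] nor its predecessor without delays [2] controls that ranking. We ask how many experts are needed if the guarantee is to cover every converged gate.

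Related effects are known in teletraffic theory. Routing by preference lists is Larson's hypercube model [3]. Ordered hunting fills the first servers almost completely [4], and rerouted calls can destabilize a network [5]. Mutual overflow is commonly treated by approximation [6], while [7] gives bounds for overflow to multiskill servers. Recently, Gurushankar [8] showed how to improve on greedy score-based assignment of reusable servers, in a fluid limit with a fixed number of types. In that limit the square-root term of (1) disappears. To our knowledge, none of this work gives the miss law or the bounds over all fallback rules proved here.

There are two main challenges.

- *Feedback with general delays.* The state includes all residual delays. With deterministic delays, a mean-field fixed point alone would not exclude persistent oscillation.
- *Arbitrary fallback.* An upper bound must hold when each misrouted task is placed wherever it does the most harm.

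Our contributions are as follows.

- *An Erlang C law.* Section III constructs converged linear gates that share a fallback order across clusters. Section IV finds their limiting miss probability, which depends on the delay distribution only through its mean.
- *The sharp number of experts.* Section IV also gives matching upper bounds for all converged gates. The factor $\ln(1/\delta)$ in (1) can be removed. The square-root term cannot, and under the random specialization used in [1] it must be multiplied by $\sqrt2$.
- *A lower bound on generalization error.* Section V shows that no training rule can undo the cascade.

## II. System Model and Problem Setting

### A. MEC Model

One task arrives in each slot $t=1,\dots,T$. As in the proof of (1), the types $n_t$ are independent and uniform on $[N]$. There are $M$ experts, all idle initially. The expert $m_t$ that receives task $t$ is next available in slot $t+d_t$, where $1\le d_t\le d_u$. If no expert is idle, the task is dropped. This cannot happen when $M\ge d_u$.

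Decisions and delays do not anticipate future types. In our upper bounds the delays are otherwise arbitrary, and may depend on the chosen expert.

### B. Converged Gates

The experts are partitioned into sets $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_N$ of sizes $c_0,\dots,c_N$. For $n\ge1$, the set $\mathcal M_n$ contains the specialists of cluster $n$. The set $\mathcal M_0$ contains generalists. As in [1], $c_0=0$, except in Theorem 1 and Proposition 2.

**Definition 1.** A gate is *converged* if it sends task $t$ to $\mathcal M_{n_t}$ whenever that set has an idle expert. Otherwise task $t$ is a *miss*, and goes to some idle expert if one exists. A miss sent to $\mathcal M_n$ is an *intrusion* into $\mathcal M_n$. We write $F_T$ for the fraction of tasks that are misses.

This is the routing property that [1] draws from its Proposition 2. With $M=cN$, we consider two kinds of specialization:

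- *Equal sets:* $c_n=c$ for every $n\ge1$.
- *Random sets:* each expert independently joins a uniformly random cluster. This is the model behind the Chernoff bound in the proof of (1).

### C. Erlang Formulas

In a stationary loss system with Poisson arrivals, $h$ servers and offered load $a$, the number of busy servers is Poisson$(a)$ conditioned to be at most $h$. This holds for every holding-time distribution [9]. The loss probability and the mean number of idle servers are therefore

$$B(h,a)=\frac{a^h/h!}{\sum_{i\le h}a^i/i!},\qquad I(h,a)=h-a+aB(h,a).$$

We omit $a$ when it is clear. As $h$ grows, $B$ decreases and $I$ increases. For $c>a$, the Erlang C formula is

$$C(c,a)=\frac{cB(c,a)}{c-a+aB(c,a)}.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=\varphi/\Phi$. If $a\to\infty$ and $(h-a)/\sqrt a\to x$, then [10]

$$\sqrt a\,B(h,a)\to\psi(x).\tag{2}$$

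For $c=a+\beta\sqrt a+O(1)$, this gives the Halfin–Whitt limit [11]

$$C(c,a)\to C_\infty(\beta):=\frac{\psi(\beta)}{\beta+\psi(\beta)}.$$

## III. Construction of Gates with a Common Fallback Order

Our lower bounds concern sequences of systems with many clusters.

**Assumption 1.** The delays are i.i.d. with mean $\mu$ and independent of the types. As $N\to\infty$,

$$\mu/N\to a>0,\qquad M/N\to c>a,\qquad T/(N\ln N)\to\infty .$$

For a constant $\kappa$, we have $d_u\le\kappa N$ and $\sum_{n\ge1}c_n^2\le\kappa N$.

Number the experts so that $\mathcal M_0,\mathcal M_1,\dots,\mathcal M_N$ are consecutive intervals.

**Definition 2.** A miss sent to an expert $m\notin\mathcal M_0$ is an *$\eta$-jump* if more than $\eta N$ idle experts have index below $m-\eta N$. A sequence of converged gates is *aligned* if, for every fixed $\eta>0$, the expected number of $\eta$-jumps is $o(T)$.

The routing rule of [1] can be aligned. Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal, fix any $\alpha>0$, and take the feature signals

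$$\mathbf v_n=\mathbf e_n+\alpha\mathbf e_0 .$$

With unit signal amplitude and no feature noise, the rule maximizes $\boldsymbol\theta_m^\top\mathbf v_{n_t}$ plus exploration noise over the idle experts. Set

$$\boldsymbol\theta_m=\mathbf e_k-\frac{k}{4\alpha N}\mathbf e_0\quad(m\in\mathcal M_k,\ k\ge1),\qquad \boldsymbol\theta_m=\frac1{2\alpha}\mathbf e_0\quad(m\in\mathcal M_0).\tag{3}$$

If the exploration noise only breaks ties, this gate is converged and sends each miss to the first set with an idle expert. It is aligned because $c_n\le\sqrt{\kappa N}$ for $n\ge1$.

The next result shows that alignment also arises without design.

**Proposition 1 (Generic Alignment).** *Under Assumption 1, let $\boldsymbol\theta_m=\mathbf e_k+\varepsilon\boldsymbol\xi_k$ for $m\in\mathcal M_k$. Here the $\boldsymbol\xi_k$ are independent standard Gaussian vectors and $0<\varepsilon=o(1/\sqrt{\ln N})$. Let the exploration noise be i.i.d. uniform on $[0,\rho\varepsilon]$, for any fixed $\rho\ge0$. Allow any further perturbation of the scores that is uniformly $o(\varepsilon)$.*

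*On events of probability $1-o(1)$ over $(\boldsymbol\xi_k)$, these gates are converged, and they are aligned once the sets are numbered by decreasing $\xi_{k,0}$.*

Appendix A proves Proposition 1. The ideal gate is $\boldsymbol\theta_m=\mathbf e_k$, and $\varepsilon$ may be arbitrarily small. The exploration noise may be any fixed multiple of $\varepsilon$, and the correlation between signals may be any small positive constant.

## IV. Theoretical Limits on the Number of Experts

We first compute the miss probability of aligned gates. We then bound it for all converged gates and combine the two results.

### A. The Overflow Cascade

**Theorem 1 (Capture Law).** *Under Assumption 1, let $j^*$ be the least $j\ge0$ with $\sum_{n>j}I(c_n,a)\le M-\mu$. For every aligned sequence of gates,*

$$\mathbb E F_T=\frac1N\Big(j^*+\sum_{n>j^*}B(c_n,a)\Big)+o(1).$$

**Corollary 1 (Erlang C Law).** *For equal sets, $\mathbb EF_T\to C(c,a)$. For random sets whose sizes are independent of the fallback order,*

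$$\mathbb EF_T\to\frac{c\bar B}{c-a+a\bar B},\qquad \bar B=\mathbb EB(H,a),\quad H\sim\mathrm{Poisson}(c).\tag{4}$$

Appendix B proves both statements. The mechanism is conservation of idle experts. The network has about $M-\mu$ of them, and a set that receives no intrusions holds $I(c_n)$ on average. The sets at the end of the order therefore hold nearly all idle experts. The first $j^*$ sets are left with almost none, so their clusters miss almost always.

For $c=a+\beta\sqrt a$, an isolated set loses a fraction $\Theta(a^{-1/2})$ of its tasks. The cascade raises this to the constant $C_\infty(\beta)$. If $c-a=o(\sqrt a)$, the limiting miss probability tends to one as $a\to\infty$.

### B. Upper Bounds for Every Converged Gate

**Theorem 2.** *For every converged gate, all $N$ and $T$, and every $\gamma\in(0,1]$,*

$$\mathbb EF_T\le\frac1{\gamma N}\sum_{n=1}^NB\big(\lfloor(1-\gamma)c_n\rfloor,\ d_u/N\big).$$

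*In particular, equal sets satisfy $\mathbb EF_T\le\min_{0\le h<c}\frac{c}{c-h}B(h,d_u/N)$.*

Appendix C proves Theorem 2 from an inequality that holds for every arrival sequence. With equal sets, the number of misses is at most $c/(c-h)$ times the number of tasks that a clairvoyant scheduler must reject when it has $h$ dedicated experts per cluster and delay $d_u$. This is a resource-augmentation bound in the sense of Sleator and Tarjan [12].

Since a gate cannot foresee arrivals, the bound can be sharpened to match Corollary 1.

**Theorem 3 (Erlang C Is the Worst Case).** *There is an absolute constant $K$ with the following property. Fix $\beta>0$, and consider any sequence of systems with $a=d_u/N\to\infty$, $T\ge d_u$ and equal sets of size $c=a+\beta\sqrt a+O(1)$. Every sequence of converged gates satisfies*

$$\limsup\mathbb EF_T\le K\,C_\infty(\beta).$$

Appendix D proves Theorem 3. The number of clusters is unrestricted here. The constant obtained is large, so Theorem 2 is the better bound for numerical use.

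### C. The Minimum Number of Experts

Let $\nu=1$ for equal sets and $\nu=2$ for random sets. For $M=cN$ and $d_u=\lceil aN\rceil$, put

$$P_\nu(c,a)=\limsup_{N\to\infty}\ \sup\ \mathbb EF_T .$$

The supremum is over converged gates, delays bounded by $d_u$, and horizons $T\ge d_u$. Let $c^*_\nu(a,\delta)$ be the least integer $c>a$ with $P_\nu(c,a)\le\delta$.

**Theorem 4 (Sharp Threshold).**

$$\lim_{\delta\to0}\ \limsup_{a\to\infty}\ \left|\frac{c_\nu^*(a,\delta)-a}{\sqrt a}-\sqrt\nu\,\Phi^{-1}(1-\delta)\right|=0 .$$

Appendix E proves Theorem 4. Thus $M_{th}$ is asymptotically the right size for equal sets. The reason is a cancellation. The tail probability behind (1) overestimates the loss of an isolated set by a factor of order $\sqrt a$, and the cascade that it omits costs a factor of the same order.

The square-root term comes from the fallback order, and is not a shortage of capacity.

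**Proposition 2 (Generalists).** *Under Assumption 1, let $M=cN$ with $c$ an integer. Let $h$ be the largest integer with $I(h,a)\le c-a$. Keep $h$ specialists per cluster, make the other experts generalists, and use gate (3). Then*

$$\mathbb EF_T\to B(h,a)<\frac1{c-a},\qquad c-h<1+\frac{a}{c-a}.$$

Appendix F proves Proposition 2. Overflow to multiskill servers is a standard design [7], but its effect here is extreme. If $1\ll c-a\ll\sqrt a$, turning a vanishing fraction of the specialists into generalists changes the miss probability from $1-o(1)$ to $o(1)$.

## V. Lower Bound on Overall Generalization Error

A miss might be harmless if captured experts could specialize again in the tasks they now receive. We show that they cannot.

Let $\mathbf w_t$ be the ground truth of task $t$, and let $\mathbf w^{(m)}$ be the final model of expert $m$. The overall generalization error of [1] is

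$$G_T=\frac1T\sum_{t=1}^T\|\mathbf w^{(m_t)}-\mathbf w_t\|_2^2 .$$

We charge nothing for dropped tasks.

**Theorem 5.** *Under Assumption 1, suppose that ground truths in different clusters are at distance at least $\Delta$. For aligned gates and any final models, even ones chosen in hindsight from the ground truths,*

$$\mathbb EG_T\ge\frac{\Delta^2}{2}\big(\mathbb EF_T-o(1)\big).$$

*For equal sets, the right side is $\frac{\Delta^2}{2}(C(c,a)-o(1))$.*

Appendix G proves Theorem 5.

As an example, give cluster $n$ the single ground truth $\sigma_0\mathbf e_n$. This satisfies Assumption 1 of [1], with $\Delta^2=2\sigma_0^2$ and no variation within clusters. One shared model at the centroid has error below $\sigma_0^2$. If $c-a=o(\sqrt a)$, an aligned MoE has error at least $(1-o(1))\sigma_0^2$ as $N\to\infty$ and then $a\to\infty$. So the error guarantee of [1] loses its benefit entirely if (1) is relaxed to $d_u+o(\sqrt{Nd_u})$ experts.

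## VI. Numerical Illustration

The table evaluates the limiting miss probabilities at $a=100$. The entries come from the formulas, not from simulation.

| Experts per cluster, $c$ | 102 | 105 | 110 | 120 |
|---|---|---|---|---|
| Isolated set, $B(c,a)$ | 0.064 | 0.048 | 0.027 | 0.006 |
| Aligned gate, $C(c,a)$ | 0.777 | 0.516 | 0.237 | 0.033 |
| With generalists (Proposition 2) | 0.320 | 0.138 | 0.048 | 0.007 |

For $d_u=100N$, $\delta=0.05$ and large $N$, formula (1) gives $M_{th}\approx116.4$ and $M_{th}\ln(1/\delta)\approx349$. With equal sets and deterministic delays, Corollary 1 shows that 118 experts per cluster do not suffice. Theorem 2 with $h=127$ shows that 131 suffice for every converged gate, every $N$ and every $T$.

## VII. Conclusions

Correct classification does not ensure correct routing when experts can be busy. A common fallback order turns the Erlang B miss probability into Erlang C. For equal sets under square-root staffing, this is the worst case up to a constant. The resulting threshold determines how far the expert count of [1] can be lowered, including the coefficient of its square-root term.

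Our lower bounds let $N\to\infty$ first and use feature dimension $N+1$. They apply to gates with the convergence property used in [1]. We do not claim that the training algorithm of [1] produces an aligned gate. That question remains open, as does the case $\alpha=0$ of Proposition 1.

## Appendix

### A. Proof of Proposition 1

For type $n$, an expert in $\mathcal M_k$ has score

$$\mathbb 1\{k=n\}+\varepsilon\big(\alpha\xi_{k,0}+\xi_{k,n}+r+o(1)\big),$$

where $r$ is a fresh uniform variable on $[0,\rho]$. With probability $1-o(1)$, all Gaussian entries are at most $3\sqrt{\ln N}$ in absolute value. The second term is then uniformly $o(1)$, so the gate is converged.

Fix small $\eta,\zeta>0$ and put $x=\eta^2/(2\kappa)$. Choose $q$ so that the maximum of $q$ independent copies of $r$ is at least $\rho-\alpha x/3$ with probability at least $1-\zeta$. Let $\Gamma_n$ consist of the $D$ indices $k$ with the largest $\xi_{k,n}$. For a sufficiently large constant $D$, the following hold with probability $1-o(1)$.

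1. *If $k-k'\ge xN$, then $\xi_{k',0}-\xi_{k,0}>x$.* An interval of length $x$ has Gaussian mass below $0.4x$. By the Glivenko–Cantelli theorem, no such interval contains $xN$ of these values.

2. *For all but $\zeta N$ types $n$, every $k\in\Gamma_n$ has $\xi_{k,n}\ge\max_l\xi_{l,n}-\alpha x/3$.* Each of the top $D$ order statistics is $\sqrt{2\ln N}+o(1)$ in probability. Apply Markov's inequality to the number of exceptional types.

3. *For every $A\subseteq[N]$ with $|A|\ge xN$, all but $\zeta N$ types have $|\Gamma_n\cap A|\ge q$.* The $\Gamma_n$ are independent uniform $D$-subsets. By Chebyshev's inequality, one type fails for a fixed $A$ with probability at most $p_D$, where $p_D\to0$ as $D\to\infty$, uniformly in $N$. A union bound over $A$ and the set of failing types gives $4^Np_D^{\zeta N}$, which is $o(1)$ for large $D$.

Condition on these events and on the state at the start of a slot. No jump is possible unless more than $\eta N$ experts are idle. In that case, let $S$ be the first $\lfloor\eta N\rfloor+1$ idle experts, and let $A$ index the sets that meet $S$.

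By Cauchy–Schwarz, any collection of more than $\eta N$ experts meets more than $\eta^2N/\kappa=2xN$ sets. Hence $|A|\ge xN$. The target $m$ of an $\eta$-jump satisfies $m>\max S+\eta N$. Applying the same count to the experts from $\max S$ to $m$ shows that the set containing $m$ has index at least $\max A+xN$, for large $N$.

With probability at least $1-3\zeta$, the arriving type is exceptional in neither item 2 nor item 3, and some expert of $S$ lying in a set of $\Gamma_{n_t}$ draws $r\ge\rho-\alpha x/3$. By items 1 and 2, this expert outscores every possible jump target by at least $\varepsilon(\alpha x/3-o(1))>0$. So the jump probability is at most $3\zeta$ in every slot.

Finally, let $\eta,\zeta\to0$ slowly enough that the events above still have probability $1-o(1)$. An $\eta$-jump is also an $\eta'$-jump for $\eta'<\eta$, so the gates are aligned on these events. ∎

### B. Proofs of Theorem 1 and Corollary 1

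Write $\langle X\rangle=T^{-1}\sum_{t\le T}\mathbb EX(t)$. Let $Z_n(t)$ be the number of idle experts in $\mathcal M_n$ at the start of slot $t$. Let $Z_n^0(t)$ be the same count in an *isolated* copy of $\mathcal M_n$. This copy sees only the type-$n$ tasks, with the same delays, and discards them when it is full. Define

$$g(j)=M-\mu-\sum_{n>j}I(c_n),\qquad f(j)=\frac1N\Big(j+\sum_{n>j}B(c_n)\Big).$$

We prove four lemmas and then the theorem.

**Lemma 1.** *The expected number of drops is $o(T)$, and $\big\langle\big|\sum_{n\ge0}Z_n-(M-\mu)\big|\big\rangle=o(N)$.*

*Proof.* The count $Q(t)=\#\{\tau<t:\tau+d_\tau>t\}$ is a sum of independent indicators. Its mean and variance are at most $\mu$, and its mean is $\mu-1$ for $t\ge d_u$. A drop requires $Q(t)\ge M$, which has probability $O(1/N)$ by Chebyshev's inequality.

The number of busy experts differs from $Q(t)$ by at most the number of drops in the last $d_u$ slots, which has mean $O(1)$. The expected deviation in the lemma is therefore $O(\sqrt N)$ for $t\ge d_u$. The earlier slots form an $o(1)$ fraction. ∎

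Fix an integer $\ell$. For $t>\ell d_u$, split the preceding $\ell d_u$ slots into $\ell$ blocks of length $d_u$. Call a block *$n$-quiet* if no type-$n$ task arrives in it. Since $(1-1/N)^{d_u}\ge4^{-\kappa}$, the probability that no block is $n$-quiet is at most $\epsilon_\ell=(1-4^{-\kappa})^\ell$.

**Lemma 2.** *Uniformly in $n\ge1$ and $j\ge0$,*

$$\langle\mathbb 1\{Z_n^0=0\}\rangle=B(c_n)+o(1),\qquad\Big\langle\Big|\sum_{n>j}\big(Z_n^0-I(c_n)\big)\Big|\Big\rangle=o(N).$$

*Proof.* Fix $n\ne n'$ and $t>\ell d_u$. Take two independent stationary loss systems with $c_n$ and $c_{n'}$ servers, Poisson arrivals of rate $1/N$, and holding times distributed as $d_1$. Identify slot $\tau$ with $(\tau-1,\tau]$.

Couple their arrivals and holding times with those of types $n,n'$ over the $\ell$ blocks. The coupling fails with probability $O(N^{-2})$ per slot, and so $O(1/N)$ in total. Outside a further event of probability $O(1/N)$, no Poisson arrival falls in slot $t$, and no two arrivals $\tau,\tau'$ of one of these types in the blocks satisfy $\tau+d_\tau=\tau'$.

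After a quiet block, the discrete and continuous systems of that type are both empty. On the event just described, they then accept the same tasks and have the same idle count at time $t$.

The truncated Poisson law is continuous in the load in total variation, uniformly in the truncation level. So $(Z_n^0(t),Z^0_{n'}(t))$ is within total variation distance $\epsilon=2\epsilon_\ell+o(1)$ of a pair of independent Erlang idle counts at load $a$. In particular,

$$\mathbb E\Big(\sum_{n>j}\big(Z_n^0(t)-I(c_n)\big)\Big)^2\le\sum_{n\ge1} c_n^2+2\epsilon M^2 .$$

Both claims follow by averaging over $t$, letting $N\to\infty$, and then letting $\ell\to\infty$. ∎

Call a sequence $j=j(N)$ *shielded* if the sets with index above $j$ receive $o(T)$ intrusions in expectation.

**Lemma 3.** *If $j$ is shielded, then*

$$\sum_{n>j}\langle\mathbb 1\{Z_n=0\}\rangle=\sum_{n>j}B(c_n)+o(N),\qquad\Big\langle\Big|\sum_{n=0}^{j}Z_n-g(j)\Big|\Big\rangle=o(N).$$

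*In particular, $g(j)\ge-o(N)$.*

*Proof.* Suppose that one of the $\ell$ blocks is $n$-quiet and that none contains an intrusion into $\mathcal M_n$. Then $\mathcal M_n$ and its isolated copy are both empty after the quiet block, and $Z_n(t)=Z^0_n(t)$.

Put $p_n=\langle\mathbb 1\{Z_n\neq Z_n^0\}\rangle$. Each intrusion lies in the blocks of at most $\ell d_u$ slots $t$, so

$$\frac1N\sum_{n>j}p_n\le\frac{\ell d_u}{T}+\epsilon_\ell+\frac{\ell d_u}{N}\,o(1).$$

As $\ell$ is arbitrary, $\sum_{n>j}p_n=o(N)$. Cauchy–Schwarz then gives

$$\sum_{n>j}\langle|Z_n-Z_n^0|\rangle\le\sum_{n>j}c_np_n\le\Big(\kappa N\sum_{n>j}p_n\Big)^{1/2}=o(N).$$

Now apply Lemmas 1 and 2. ∎

**Lemma 4.** *For every fixed $\gamma>0$ there is a shielded sequence $j$ such that, for each large $N$, either $j=0$ or $g(j)\le\gamma N$.*

*Proof.* Put $b=\lfloor\gamma^2N/(16\kappa)\rfloor$. Any $b$ specialist sets contain at most $\sqrt{b\kappa N}\le\gamma N/4$ experts. Start from $j_0=N$, which is shielded. Set $j_{i+1}=j_i$ if $g(j_i)\le\gamma N$, and $j_{i+1}=\max(0,j_i-b)$ otherwise.

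Suppose that $j_i$ is shielded, and consider those $N$ with $g(j_i)>\gamma N$. By Lemma 3, outside an expected $o(T)$ slots, sets $0,\dots,j_i$ hold more than $3\gamma N/4$ idle experts. Sets $0,\dots,j_{i+1}$ then hold more than $\gamma N/2$. In such a slot, any intrusion into a set with index in $(j_{i+1},j_i]$ is a $(\gamma/4)$-jump. By alignment, $j_{i+1}$ is shielded.

The recursion stops within $\lceil32\kappa/\gamma^2\rceil$ steps, a number independent of $N$. ∎

*Proof of Theorem 1.* Take $j$ from Lemma 4. By Lemma 3,

$$\Big\langle\sum_{n=1}^jZ_n\Big\rangle\le\gamma N+o(N).\tag{5}$$

The type $n_t$ is independent of the current state, so $\mathbb EF_T=N^{-1}\sum_{n\ge1}\langle\mathbb 1\{Z_n=0\}\rangle$. Lemma 3 and (5) give $|\mathbb EF_T-f(j)|\le\gamma+o(1)$.

It remains to compare $j$ with $j^*$. The function $g$ is nondecreasing, with increments at most $\sqrt{\kappa N}$.

- If $j^*\ge1$, then $g(0)<0$, $g(j^*)=o(N)$ and $-o(N)\le g(j)\le\gamma N$.
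- If $j^*=0$, then either $j=0$ or $0\le g(0)\le g(j)\le\gamma N$.

The probability that some server is idle is at most the mean idle count, so $1-B(h)\le I(h)$. In both cases, therefore,

$$N|f(j)-f(j^*)|\le|g(j)-g(j^*)|\le\gamma N+o(N).$$

Let $\gamma\to0$. ∎

*Proof of Corollary 1.* For equal sets put $\bar B=B(c)$. In both models, uniformly in $j$,

$$\sum_{n>j}B(c_n)=(N-j)\bar B+o(N),\qquad\sum_{n>j}I(c_n)=(N-j)(c-a+a\bar B)+o(N).$$

For random sets these estimates, and the bound on $\sum c_n^2$, hold with probability $1-o(1)$. Indeed, pairs of sizes converge to independent Poisson$(c)$ variables and have bounded moments. Chebyshev's inequality applies on a finite grid of values of $j/N$, and monotonicity gives uniformity.

Hence $j^*/N\to a\bar B/(c-a+a\bar B)$ and $f(j^*)\to c\bar B/(c-a+a\bar B)$. ∎

### C. Proof of Theorem 2

Let $A_n(W)$ count the type-$n$ arrivals in an interval $W$. Within a range of $L$ slots, let $\Lambda_n(h,\ell,L)$ be the maximum of $\sum_W(A_n(W)-h)$ over families of disjoint intervals of length at most $\ell$. The empty family is allowed.

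**Lemma 5.** *For integers $h\ge0$, we have $\mathbb E\Lambda_n(h,\ell,L)\le(L/N)\,B(h,\ell/N)$.*

*Proof.* The quantity $\Lambda_n$ is a convex function of the per-slot arrival counts. A convex function $\phi$ satisfies $\phi(i)\ge\phi(0)+i(\phi(1)-\phi(0))$ for integers $i\ge0$. So replacing the Bernoulli$(1/N)$ counts by Poisson$(1/N)$ counts, one at a time, cannot decrease the expectation.

Feed the resulting Poisson process to a stationary loss system with $h$ servers and holding time $\ell$. This system accepts at most $h$ arrivals in each interval $W$. Hence $\Lambda_n$ is at most its number of losses in the range, which has mean $(L/N)B(h,\ell/N)$. ∎

*Proof of Theorem 2.* Cover the misses of each type $n$ backward in time. Take its last miss $t$ and the window $W=(t-d_u,t]\cap[1,T]$. Repeat with the last miss before $W$, and continue. These windows are disjoint and cover every type-$n$ miss.

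At the right end of $W$, all $c_n$ specialists hold tasks that arrived in $W$. Therefore

$$c_n\le A_n(W)-\#\{\text{type-}n\text{ misses in }W\}+\#\{\text{intrusions into }\mathcal M_n\text{ in }W\}.$$

Sum over all types and their windows. Every miss is subtracted exactly once, and is added at most once as an intrusion. Thus

$$\sum_{n,W}\big(A_n(W)-c_n\big)\ge0.\tag{6}$$

It follows that

$$\gamma TF_T\le\gamma\sum_{n,W}A_n(W)\le\sum_{n,W}\big(A_n(W)-(1-\gamma)c_n\big)\le\sum_n\Lambda_n\big(\lfloor(1-\gamma)c_n\rfloor,d_u,T\big).$$

Lemma 5 completes the proof. The comparison with a clairvoyant scheduler follows because $h$ experts with delay $d_u$ accept at most $h$ tasks per window. ∎

### D. Proof of Theorem 3

Since $C_\infty$ is positive and decreasing, we may assume $\beta\ge20$. It then suffices to prove the bound $O(\varphi(\beta)/\beta)$ with an absolute constant.

Write $d=d_u$ and $\lambda=\beta/(16\sqrt a)$, which is at most $1/2$ for large $a$. Extend the i.i.d. types beyond slot $T$, and count no arrivals before slot 1.

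*Step 1: stopping times.* Fix a type and omit its subscript. List its windows from Appendix C in increasing order as $W_1,\dots,W_J$, with right ends $t_i$. Put $Y_i=A(W_i)-c$.

Let $s_1$ be the first miss of this type, and let $s_{i+1}$ be its first miss at or after $s_i+d$. These are stopping times. The $s_i$ are at least $d$ apart and are covered by the windows. The $t_i$ are at least $d$ apart and are covered by the intervals $[s_i,s_i+d)$. So the two sequences have the same length, and $s_i\in W_i$.

Call $i$ *linked* if $W_i$ contains a miss before $s_i$. Such a miss precedes $s_{i-1}+d\le t_{i-1}+d$, so $W_{i-1}\cup W_i$ spans fewer than $3d$ slots. The number of misses in $W_i$ is at most

$$A[s_i,t_i]+A(W_i)\,\mathbb 1\{i\text{ linked}\}.$$

Call an interval of length at most $d$ *heavy* if it has at least $c-4\lambda c$ arrivals. Let $\Pi$ count the linked $i$ for which $W_{i-1}$ and $W_i$ are both heavy. Every other linked $i$ satisfies $\lambda c\le(Y_{i-1}^-+Y_i^-)/4$. Also, $\lambda A(W_i)\le\lambda c+Y_i^+/2$. Hence $\lambda$ times the number of misses of this type is at most

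$$\sum_i\Big(\lambda A[s_i,t_i]+\tfrac12Y_i^++\tfrac12Y_i^-\Big)+\lambda c\,\Pi .$$

Sum over the types and add the nonnegative quantity (6). With $V_i=Y_i+2\lambda A[s_i,t_i]$, we obtain

$$\lambda TF_T\le\sum_n\Big(\tfrac12\sum_iV_i+\sum_iY_i^++\lambda c\,\Pi\Big).\tag{7}$$

Lemma 5 gives $\mathbb E\sum_iY_i^+\le(T/N)B(c,a)$.

*Step 2: the terms $V_i$.* Put

$$S_i=\sup_{u\ge0}\big\{A(s_i,s_i+u]-(1+\lambda)u/N\big\}.$$

Kingman's bound [13] states that a random walk with step mean $-m<0$ and step variance $v$ has expected supremum at most $v/(2m)$. Given the history $\mathcal F_{s_i}$, therefore, $S_i$ has mean at most $1/(2\lambda)$.

With $u=t_i-s_i$,

$$V_i=A(s_i+u-d,s_i]-c+2\lambda+(1+2\lambda)A(s_i,s_i+u].$$

Since $(1+2\lambda)(1+\lambda)\le1+4\lambda$, on the event that $s_i$ exists we have

$$\mathbb E[V_i\mid\mathcal F_{s_i}]\le\max_{0\le u<d}\Big\{A(s_i+u-d,s_i]+(1+4\lambda)\frac uN\Big\}-c+\frac2\lambda .\tag{8}$$

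Let $R=\lceil\beta^2\rceil$. For $0\le k<R$, define

$$\ell_k=\Big\lceil d\Big(1-\frac kR\Big)\Big\rceil,\qquad h_k=\Big\lfloor\frac{\ell_k}N+c-a-\frac{4\lambda a(k+1)}R-\frac2\lambda\Big\rfloor .$$

Choose an $\mathcal F_{s_i}$-measurable maximizer $u$ in (8), and put $k=\lfloor uR/d\rfloor$. Extend $(s_i+u-d,s_i]$ forward to an interval $W_i'$ of length $\ell_k$. Each added slot contributes $1/N$ in conditional expectation, and $u/N\le a(k+1)/R$. So the right side of (8) is at most $\mathbb E[A(W_i')-h_k\mid\mathcal F_{s_i}]$.

Each $W'_i$ contains $s_i$, has length at most $d$, and ends by slot $2T$. Those with the same parity of $i$ are thus disjoint. Grouping by $k$ and parity, Lemma 5 gives

$$\mathbb E\sum_iV_i\le\frac{4T}N\sum_{k<R}B(h_k,\ell_k/N).$$

Put $\theta=k/R$. By (2), $\sqrt a\,B(h_k,\ell_k/N)\to(1-\theta)^{-1/2}\psi(x_k)$, where

$$x_k\ge\frac{\beta(1-\theta/4)-33/\beta}{\sqrt{1-\theta}}>0 .$$

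Since $\beta\ge20$ and $R\le2\beta^2$,

$$x_k^2\ge\frac{\beta^2(1-\theta/2)-66}{1-\theta}\ge\beta^2-66+\theta\Big(\frac{\beta^2}2-66\Big)\ge\beta^2-66+\frac k8 .$$

Also $(1-\theta)^{-1}\le1+k$, and $\psi\le2\varphi$ on $[0,\infty)$. Summing over $k$ gives

$$\limsup\sqrt a\sum_{k<R}B(h_k,\ell_k/N)=O(\varphi(\beta)).$$

*Step 3: heavy pairs.* Let $q$ be the probability that a given range of $4d$ slots contains a heavy interval. Lemma 5 with $h=\lfloor c-4\lambda c-\sqrt a\rfloor$ gives $q\sqrt a\le4aB(h,a)$. Hence $\limsup q\le4\psi(3\beta/4-1)$.

By stopping at the earliest end of a heavy interval, we see that the range contains two disjoint heavy intervals with probability at most $q^2$. Each pair counted by $\Pi$ lies in one of the $\lceil T/d\rceil$ ranges $(rd,(r+4)d]$, and each range contains at most three such pairs. Thus $\mathbb E\Pi\le6Tq^2/d$.

Substituting in (7),

$$\mathbb EF_T\le\frac{16\sqrt a}{\beta}\Big(2\sum_{k<R}B(h_k,\ell_k/N)+B(c,a)\Big)+\frac{6c}{a}\,q^2 .$$

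The first term has limit superior $O(\varphi(\beta)/\beta)$. The second has limit superior $O(e^{-(3\beta/4-1)^2})$, which is also $O(\varphi(\beta)/\beta)$ because $9/16>1/2$. ∎

### E. Proof of Theorem 4

Fix $\beta\ge1$ and put $c=\lceil a+\beta\sqrt a\rceil$. Let $H=c$ if $\nu=1$, and $H\sim\mathrm{Poisson}(c)$ if $\nu=2$. Put $\bar B=\mathbb EB(H,a)$.

Apply Corollary 1 to gate (3) with $d_t\equiv d_u$, and apply Theorem 2 with $\gamma=1/(\beta\sqrt a)$. This gives

$$\frac{c\bar B}{c-a+a\bar B}\le P_\nu(c,a)\le\beta\sqrt a\ \mathbb EB\big(\lfloor(1-\gamma)H\rfloor,a\big).\tag{9}$$

By the monotonicity of $B$ and $I$, we have $aB(h,a)\le(a-h)^++O(\sqrt a)$ uniformly in $h$. Since $(H-a)/\sqrt a$ has bounded second moment, (2) passes through both expectations. For a standard normal variable $X$, define

$$\Psi_\nu(\beta)=\mathbb E\,\psi\big(\beta+\sqrt{\nu-1}\,X\big).$$

As $a\to\infty$, the two sides of (9) converge to

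$$\frac{\Psi_\nu(\beta)}{\beta+\Psi_\nu(\beta)}\qquad\text{and}\qquad\beta\,\Psi_\nu(\beta-1/\beta).$$

We have $\varphi(x)\le\psi(x)\le2\varphi(x)+(1+|x|)\mathbb 1\{x<0\}$, and

$$\mathbb E\,\varphi\big(\beta+\sqrt{\nu-1}\,X\big)=(2\pi\nu)^{-1/2}e^{-\beta^2/(2\nu)}.$$

Hence $\Psi_\nu(y)=\Theta(e^{-y^2/(2\nu)})$ for $y\ge0$. The two limits are therefore $\Omega(\beta^{-1}e^{-\beta^2/(2\nu)})$ and $O(\beta e^{-\beta^2/(2\nu)})$.

Put $\beta_\delta=\sqrt{2\nu\ln(1/\delta)}$ and fix $\omega>0$. For small $\delta$, the upper limit is below $\delta$ at $\beta_\delta+\omega$, and the lower limit is above $\delta$ at $\beta_\delta-\omega$. The left side of (9) equals $\big(a/c+(1-a/c)/\bar B\big)^{-1}$, which decreases in $c$. So every smaller $c>a$ fails as well. Finally, $\beta_\delta=\sqrt\nu\,\Phi^{-1}(1-\delta)+o(1)$ as $\delta\to0$. ∎

### F. Proof of Proposition 2

Since $I(0)=0$ and $I(c)>c-a$, we have $0\le h<c$. Also $NI(h)\le M-\mu+o(N)$, so $j^*=o(N)$. Theorem 1 gives the limit $B(h)$.

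Let $Z$ be the idle count of the Erlang system with $h$ servers. The ratio $\mathbb P(Z=i+1)/\mathbb P(Z=i)=(h-i)/a$ decreases in $i$. Hence $\mathbb P(Z=i\mid Z\ge i)\ge\mathbb P(Z=0)=B(h)$, and so $\mathbb P(Z\ge i)\le(1-B(h))^i$. Summing over $i\ge0$ gives $1+I(h)\le1/B(h)$.

Since $B$ decreases, $1+I(h)\ge I(h+1)>c-a$. This proves $B(h)<1/(c-a)$. It also gives $c-h<1+aB(h)$, which proves the last claim. ∎

### G. Proof of Theorem 5

Suppose that expert $m$ serves $L_m\ge1$ tasks, of which $L_{m,n}$ have type $n$. For every model $\mathbf w$,

$$\sum_{t:m_t=m}\|\mathbf w-\mathbf w_t\|^2\ge\frac1{2L_m}\sum_{t,t':\,m_t=m_{t'}=m}\|\mathbf w_t-\mathbf w_{t'}\|^2\ge\frac{\Delta^2}2\Big(L_m-\max_nL_{m,n}\Big).\tag{10}$$

Let $H_m$ count the slots at whose start $m$ is idle, and let $H_{m,n}\ge L_{m,n}$ count those with $n_t=n$. As a function of the horizon, $2^{H_{m,n}}(1+1/N)^{-H_m}$ is a martingale of mean one. Summing over $n$ gives

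$$\mathbb E\Big[2^{\max_nH_{m,n}}\,e^{-H_m/N}\Big]\le N .$$

By Jensen's inequality,

$$\mathbb E\max_nL_{m,n}\le\frac{\ln N+\mathbb EH_m/N}{\ln2}.\tag{11}$$

Fix $\gamma>0$, take $j$ from Lemma 4, and let $U=\mathcal M_1\cup\dots\cup\mathcal M_j$. Since $j$ is shielded, $c_0=0$ and drops are rare, all but an expected $o(T)$ misses go to $U$. Therefore

$$\sum_{m\in U}\mathbb EL_m\ge T\,\mathbb EF_T-o(T).$$

By (5), $\sum_{m\in U}\mathbb EH_m\le(\gamma+o(1))NT$. Sum (10) and (11) over $U$, and use $M\ln N=o(T)$. This gives

$$\mathbb EG_T\ge\frac{\Delta^2}2\Big(\mathbb EF_T-\frac\gamma{\ln2}-o(1)\Big).$$

Let $\gamma\to0$. ∎
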